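# MULTIPLE ROBUSTNESS OF DOOR FORMULAS FOR JOINT INTERVENTIONS: WHICH FACTORS MAY BE MISSPECIFIED

Claude

*Autonomous unpublished manuscript*

This paper determines how much protection against misspecification is available for the formulas of the extended front door criterion, the mixed door criterion, and all formulas of the same form. Variables take finitely many values, distributions are strictly positive, and one working model is supplied for each conditional distribution in a recursive factorization. Given a family of sets of factors, we ask for one estimating function which is unbiased whenever the misspecified factors form a set in the family. We give a graphical criterion which is sufficient for such a function to exist for all working models. The criterion is also necessary if every variable has at least four values. When no conditional independence is assumed, the extended front door formula tolerates exactly two maximal sets of wrong factors, and a mixed door formula with $n$ treatments tolerates exactly $n+1$. Conditional independencies can make this number exponential in $n$.

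*Key Words and Phrases:* causal diagram, common door criterion, edge g-formula, mixed door criterion, multiple robustness.

## 1. Introduction

Kuroki and Miyakawa [6] gave two criteria under which the effect of a joint intervention is a sum of products of observed conditional distributions. In practice these factors must be modelled, and some of the models will be wrong. This paper asks how many wrong factors an estimator can withstand.

Consider a production line with $n$ stages. The setting $X_i$ affects an intermediate characteristic $Z_i$ and the next setting $X_{i+1}$. Every $Z_i$ affects the final characteristic $Y$, and a hidden variable $U_i$ affects $X_i$ and $Y$. The mixed door criterion gives

$$
(1.1)\qquad f(y|\check x_1,\dots,\check x_n)=\sum_{x',z} f(y|x',z)\prod_{i=1}^n f(x_i'|x_{i-1}')\,f(z_i|x_i).
$$

An analyst supplies a working model for each of the $2n+1$ factors, without knowing which models are correct. We want to describe every list of failures against which a single estimator can be protected.

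Identifiability itself has been settled (see Shpitser and Pearl [14]), and robust estimators are known for many formulas. Bang and Robins [1] treat the formula of Pearl and Robins [10], and Molina et al. [8] give a theory for factorized likelihoods. Front door formulas and their extensions are treated by Fulcher et al. [4], Bhattacharya, Nabi and Shpitser [2], and Breum et al. [3]. Mediation formulas are treated by Tchetgen Tchetgen and Shpitser [16], Zhou [17], and Ou, He and Nabi [9]. These works give sufficient conditions for robustness. Robins and Rotnitzky [13] discuss the existence and nonexistence of doubly robust estimators. We know of no earlier characterization of all attainable lists for a general recursive factorization.

We give such a characterization, called the common door criterion, for strictly positive distributions on finite sets. It is always sufficient (Theorem 1), and it is necessary when each variable has at least four values (Theorem 2). It shows that a most robust estimator need not exist, and that failures of at most three factors decide what is attainable. Theorems 3 and 4 give the exact limits for the formulas of [6] when no independence is assumed. Theorem 5 extends the negative results from estimating functions to general estimators when a continuous baseline covariate is present.

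Throughout, the working models are models for the factors. Models for iterated regressions or density ratios, as in Luedtke et al. [7] and Qi and Zhang [11], pose a different problem, and our bounds do not apply to them. The statistical model is the recursive factorization. Further constraints which hidden variables may imply are not used.

## 2. Door formulas and working models: Review

### 2.1. Door formulas

Let $\Gamma$ be a directed acyclic graph on observed variables $V_1,\dots,V_p$, numbered so that arrows point to larger indices. We identify $V_j$ with $j$. Each variable has finitely many values, and at least two. We consider all strictly positive distributions of the form

$$
(2.1)\qquad f(v)=\prod_{j=1}^p f_j(v_j|v_{pa(j)}).
$$

The graph $\Gamma$ records a factorization and need not be the causal diagram. If $\Gamma$ is complete, (2.1) is no restriction. Graph notation is collected in the Appendix.

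DEFINITION 1. (*Door formula*)

Let each arrow $u\to j$ carry a *label*, which is either the word "natural" or a value of $V_u$. An arrow of the second kind is a *set arrow*. For a function $g_j$ of $(v_j,v_{pa(j)})$, let $g_j^*$ be obtained by replacing $v_u$ with the label of $u\to j$ for each set arrow into $j$. Fix a vertex $Y$, and let $h$ be the indicator of $Y=y$. The door formula is

$$
(2.2)\qquad \psi(f)=\sum_v h(v)\prod_{j=1}^p f_j^*(v).
$$

A vertex is *relevant* if it is $Y$ or has a directed path of natural arrows to $Y$. □

This is the edge g-formula of Shpitser and Tchetgen Tchetgen [15]. In the notation of [6], a set arrow out of $X_i$ supplies $x_i$, and a natural arrow supplies the summation variable $x_i'$.

### 2.2. Extended front door and mixed door formulas

The *extended front door formula*, equation (3.1) of [6], uses the complete graph on $X_1,Z_1,\dots,X_n,Z_n,Y$. Each arrow $X_i\to Z_j$ has label $x_i$, and all other arrows are natural.

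A *mixed door formula* uses a complete graph with $n$ stages followed by $Y$. Each stage is of one of two kinds.

- At a *back door* stage the order is $Z_i,X_i$, and every arrow out of $X_i$ has label $x_i$.
- At a *front door* stage the order is $X_i,Z_i$, and $X_i\to Z_i$ has label $x_i$.

All other arrows are natural. For $n=2$ these are the expressions obtained in the proof of Theorem 7 of [6], and we use the same rule for every $n$. With back doors only, we obtain the formula of [10].

### 2.3. Working models

Let $\hat f=\prod_j\hat f_j$ be a fixed distribution of the form (2.1), fitted for instance on a separate sample. Its factors are the *working models*. A *family* means a nonempty collection $\mathcal K$ of vertex sets which is closed under taking subsets.

DEFINITION 2. (*Tolerable family*)

A function $\varphi(v)$ is *robust for $\mathcal K$ at $\hat f$* if $E_f\varphi=\psi(f)$ whenever $\{j:f_j\ne\hat f_j\}\in\mathcal K$. The family is *tolerable* if such a function exists for every $\hat f$. □

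The function may depend on $\hat f$, but not on which models are wrong. Its sample mean is then an unbiased estimator.

Write $\hat E$ for expectation under $\hat f$, and $E^*$ for expectation under the distribution $\prod_j\hat f_j^*$. A *score at $j$* is a function $g_j(v_j,v_{pa(j)})$ with $\sum_{v_j}\hat f_jg_j=0$ for all $v_{pa(j)}$.

LEMMA 1.

A robust function for $\mathcal K$ at $\hat f$ exists if and only if there is a linear functional $\Phi$ on the functions of $v$ such that

$$
(2.3)\qquad \Phi\Big(\prod_{j\in I}g_j\Big)=E^*\Big[h\prod_{j\in I}g_j^*\Big]
$$

for every $I\in\mathcal K$ and all scores $g_j$, $j\in I$. □

PROOF. Linear functionals correspond to functions through $\Phi(g)=\hat E[\varphi g]$. Write $f_j=\hat f_j(1+g_j)$, so that $g_j$ is a score. Expanding the products gives

$$
(2.4)\qquad E_f\varphi-\psi(f)=\sum_I\Big\{\Phi\Big(\prod_{j\in I}g_j\Big)-E^*\Big[h\prod_{j\in I}g_j^*\Big]\Big\},
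$$

where $I$ runs over the subsets of $\{j:g_j\neq0\}$. Thus (2.3) is sufficient.

Conversely, for $I\in\mathcal K$ use the scores $t_jg_j$, $j\in I$, with small $t_j$. Then (2.4) is a polynomial in the $t_j$ which vanishes near zero. Its coefficient of $\prod_{j\in I}t_j$ gives (2.3). Q.E.D.

## 3. New criterion for multiple robustness

### 3.1. Common door criterion

For a vertex set $H$, put

$$
C(H)=\{u:H\cup\{u\}\in\mathcal K\},\qquad A(H)=an_{C(H)}(H),\qquad N(H)=pa(A(H)).
$$

Thus $C(H)$ consists of the factors which may fail together with $H$, and $A(H)$ consists of those which reach $H$ by a directed path inside $C(H)$. For $H\in\mathcal K$ we have $H\subset A(H)\subset C(H)$. The sets $A(H)$ and $C(H)$ need not belong to $\mathcal K$.

DEFINITION 3. (*Common door criterion*)

A family $\mathcal K$ satisfies the common door criterion if the following hold for every $H\in\mathcal K$ consisting of relevant vertices and every $w\in N(H)$.

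1. All arrows from $w$ into $A(H)$ have the same label.
2. If $w\in C(H)$, this label is natural. □

THEOREM 1.

A family which satisfies the common door criterion is tolerable. The robust function can be chosen so that $\hat f(v)\varphi(v)$ is a polynomial in the working probabilities. □

PROOF. Products of scores on different sets can be linearly dependent, so (2.3) cannot serve as a definition of $\Phi$. We first place these products in linearly independent spaces.

*Step 1: Cores.* For any vertex set $B$, define

$$
(3.1)\qquad H_0=\emptyset,\qquad H_{t+1}=B\setminus pa\big(an_{C(H_t)}(B)\big).
$$

Since $C(\cdot)$ reverses inclusion, induction shows that the sets $H_t$ increase. Call their limit the *core* of $B$.

Let $I\in\mathcal K$ have core $H$. Since $H\subset I$, we have $I\subset C(H)$. By (3.1), each vertex of $I\setminus H$ has a directed path inside $C(H)$ to a later vertex of $I$. Following such paths, we arrive in $H$. Hence $an_{C(H)}(I)=A(H)$, and

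$$
(3.2)\qquad I\subset A(H),\qquad H=I\setminus N(H).
$$

We claim that every $B$ with

$$
(3.3)\qquad H\subset B\subset H\cup N(H)
$$

has core $H$. Let $D\supset C(H)$. Each vertex of $B\setminus H$ has an arrow into $A(H)\subset an_D(H)$. Therefore $an_D(B)=an_D(H)$, and

$$
B\setminus pa(an_D(B))=H\setminus pa(an_D(H)).
$$

The right side does not depend on $B$. The set $I$ satisfies (3.3), and its iterates lie in $H$. By induction, with $D=C(H_t)$, the iterates for $B$ equal those for $I$. This proves the claim.

Consequently, the intervals (3.3) belonging to different cores of members of $\mathcal K$ are disjoint.

*Step 2: A basis.* Call one value of each variable $0$. The monomials

$$
\prod_{j\in B}1(v_j=a_j),\qquad a_j\ne0,
$$

form a basis of the functions of $v$. Order their supports $B$ by $\sum_{j\in B}2^j$. Put

$$
e_{j,a}=1(v_j=a)-\hat f_j(a|v_{pa(j)}).
$$

Whenever $B$ lies in the interval (3.3) of the core $H$ of a member of $\mathcal K$, replace the indicator at each $j\in H$ by $e_{j,a_j}$. By Step 1, at most one core applies to a monomial.

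The new function is the old monomial plus a combination of monomials with smaller support. Indeed, take any other term of its expansion, and let $j$ be the largest index at which $-\hat f_j$ is chosen. That term has the original indicators above $j$, does not involve $v_j$, and otherwise involves only earlier variables.

The modified and the untouched monomials therefore form a basis, and the change of basis is unitriangular.

*Step 3: The functional.* Set $\Phi=0$ on the untouched monomials, and on the modified ones whose core contains an irrelevant vertex.

Suppose that the core $H$ consists of relevant vertices. Condition 1 assigns one label to each $w\in N(H)$. For a function $c$ of $v_{N(H)}$, let $c^H$ result from substituting this label for $v_w$ whenever it is not natural. Define

$$
(3.4)\qquad \Phi\Big(c\prod_{j\in H}e_{j,a_j}\Big)=E^*\Big[h\,c^H\prod_{j\in H}e^*_{j,a_j}\Big]
$$

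for monomials $c$. Since $H\cap N(H)=\emptyset$, these are exactly the remaining basis elements. By linearity, (3.4) holds for all functions $c$ of $v_{N(H)}$.

*Step 4: Verification.* Take $I\in\mathcal K$ with core $H$, and scores $g_j$, $j\in I$. For $j\in H$ write

$$
g_j=\sum_{a\ne0}\{g_j(a,v_{pa(j)})-g_j(0,v_{pa(j)})\}\,e_{j,a}.
$$

By (3.2), both $I\setminus H$ and $pa(I)$ lie in $N(H)$. Hence $\prod_{j\in I}g_j$ is a sum of terms $c\prod_{j\in H}e_{j,a_j}$, with $c$ a function of $v_{N(H)}$.

Suppose that $H$ consists of relevant vertices. The substitution $c\mapsto c^H$ respects the label of every arrow into $I$, because $I\subset A(H)$. By condition 2, it leaves $v_j$ unchanged for $j\in I\setminus H$. Thus (3.4) gives (2.3).

Otherwise the left side of (2.3) is zero, and $I$ contains an irrelevant vertex. Let $j$ be the last such vertex. No natural arrow leads from an irrelevant vertex to a relevant one. Under $E^*$ we may therefore generate the relevant variables first, and then the others in order. The function $h$ and all the other starred scores are determined before $V_j$ is generated, and $g_j^*$ has conditional mean zero. So the right side of (2.3) is also zero.

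Lemma 1 now gives the robust function $\varphi(v)=\Phi(1_v)/\hat f(v)$, where $1_v$ is the indicator of the point $v$. The values (3.4) and the inverse of the unitriangular change of basis are polynomial in the working probabilities. Q.E.D.

The construction uses matrices indexed by all values of $v$, and we make no claim about its computational cost or variance. By (2.4), its bias at an arbitrary $f$ is at most a constant, depending on $\hat f$, times

$$
\sum_{I\notin\mathcal K}\ \prod_{j\in I}\|f_j/\hat f_j-1\|_\infty .
$$

THEOREM 2.

Suppose that every variable has at least four values. Then every tolerable family satisfies the common door criterion. If the criterion fails at a set $H$ with one element, the family is not tolerable even when variables have only two or three values. □

PROOF. Suppose that the criterion fails at $H$. We construct working models for which (2.3) has no solution.

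*Step 1: Paths.* Let $w$ be the last vertex at which a condition fails. There are two cases.

Case 1. $w\in C(H)$, and there is a set arrow from $w$ into $A(H)$.

Case 2. $w\notin H$, and two arrows from $w$ into $A(H)$ have different labels.

These are exhaustive, since if $w\in H$ has two differently labelled arrows into $A(H)$, one of them is a set arrow.

Continue the one or two arrows to directed paths inside $C(H)$, stopping at the first vertex of $H$. By the choice of $w$, every arrow after the first is natural. Replace $H$ by the set of endpoints. This can only enlarge $C(H)$, so the failure persists. Now $|H|\le2$, and $w$ precedes all of $H$.

Let $T$ be the set of vertices on these paths outside $H$. Then $T\setminus\{w\}\subset C(H)$ and $Y\notin T$.

For every relevant vertex other than $Y$, select one natural arrow to a relevant vertex. Let $S$ be the set of vertices reached from $H$ along selected arrows, including $H$. For $j\in S$, let $F(j)$ be the set of vertices of $S$ whose selected arrow enters $j$.

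*Step 2: Working models.* Choose surjections $\sigma_j$ for $j\in S$, and $\tau_j$ for $j\in T$, from the values of $V_j$ to $\{-1,1\}$. We require the following.

- For $j\in S\cap T$, the pair $(\sigma_j,\tau_j)$ takes all four values.
- $\sigma_Y(y)=1$.
- If the two first arrows are both set arrows, $\tau_w$ distinguishes their labels.

Note that $w\notin S$. Four values are needed only on $S\cap T$, which is empty if $|H|=1$ or $T=\{w\}$.

Give each arrow $u\to j$ on the paths a weight $\beta_{uj}$. The weight is $1/4$ when $u\ne w$. The weights out of $w$ will be chosen in $[-1/4,1/4]$. For $j\in T\cup H$ put $L_j=\sum_u\beta_{uj}\tau_u$. Then $L_w=0$ and $|L_j|\le1/2$.

Under $\hat f_j$, let the signs defined at $j$ be conditionally independent given the parents, with means

$$
\hat E[\tau_j|v_{pa(j)}]=L_j,\qquad
\hat E[\sigma_j|v_{pa(j)}]=
\begin{cases}0,&j\in H,\\[2pt] \frac12\prod_{u\in F(j)}\sigma_u,&j\in S\setminus H.\end{cases}
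$$

Given its signs, if it has any, let $V_j$ be uniform. These working models are strictly positive. Under $E^*$, the vectors $\sigma$ and $\tau$ are independent.

Put $s_j=\sigma_j\prod_{u\in F(j)}\sigma_u$ and $s=\prod_{j\in H}s_j$. For $j\in H$, the function $s_j$ is a score and $s_j^*=s_j$. Under $E^*$ the $s_j$ are independent signs, with mean $0$ on $H$ and mean $1/2$ on $S\setminus H$. Their product over $S$ is $\sigma_Y$. Also $E^*[h|\sigma,\tau]=\kappa(1+\sigma_Y)$ for some $\kappa>0$. Hence, for every function $b$ of $\tau$,

$$
(3.5)\qquad E^*[h\,s\,b]=c_0E^*[b],\qquad c_0=\kappa\,2^{-|S\setminus H|}>0 .
$$

*Step 3: A contradiction.* Suppose that $\Phi$ satisfies (2.3). Let $\gamma_j$ be the sum, over the routes from $j$ to $H$ along the weighted arrows, of the products of the weights. Then $\gamma_j=1$ on $H$, and $\gamma_j>0$ on $T\setminus\{w\}$. Put $L=\sum_{j\in H}L_j$. Successive substitution gives

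$$
L=\sum_{j\in T}\gamma_j(\tau_j-L_j).
$$

For $j\in T\cap C(H)$, the function $s(\tau_j-L_j)$ is a product of scores on $H\cup\{j\}\in\mathcal K$. By (2.3) and (3.5), $\Phi$ vanishes on it. Therefore

$$
(3.6)\qquad \Phi(sL)=0\quad\text{if } w\in C(H)\text{ or }\gamma_w=0 .
$$

On the other hand, each $sL_j$ with $j\in H$ is a product of scores on $H$. So (2.3) and (3.5) give

$$
(3.7)\qquad \Phi(sL)=c_0\sum_{j\in H}E^*[L_j^*]=c_0\sum_j\beta_{wj}\gamma_j\,t_j .
$$

The last sum is over the first arrows $w\to j$ of the paths. Here $t_j=0$ for a natural arrow, and $t_j=\tau_w(x)$ for an arrow with label $x$.

In Case 1, take $\beta_{wj}=1/4$. Then (3.7) is nonzero, contrary to (3.6).

In Case 2, take $\beta_{wj_1}\gamma_{j_1}=-\beta_{wj_2}\gamma_{j_2}=\delta$ with small $\delta>0$. Then $\gamma_w=0$, while (3.7) equals $c_0\delta(t_{j_1}-t_{j_2})\ne0$. This again contradicts (3.6). Q.E.D.

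COROLLARY 1.

The criterion need only be checked for $|H|\le2$, so it is decidable in polynomial time from $\Gamma$ and the maximal members of $\mathcal K$. If every variable has at least four values and $\mathcal K$ is tolerable, then so is the family of all sets whose subsets of size at most three belong to $\mathcal K$. □

PROOF. The first assertion is Step 1 of the preceding proof. For $|H|\le2$, the set $C(H)$ depends only on the members of size at most three. Theorems 1 and 2 give the second assertion. Q.E.D.

Three cannot be replaced by two. Consider the paths $X\to Z_1\to Z_3\to Y$ and $X\to Z_2\to Z_4\to Y$, with $X\to Z_1$ as the only set arrow. The family generated by $\{Z_1,Z_3,Z_4\}$ and $\{Z_2,Z_3,Z_4\}$ fails at $H=\{Z_3,Z_4\}$. Its members of size at most two satisfy the criterion: for that subfamily, $X$ lies in no $C(H)$, and no $A(H)$ contains both $Z_1$ and $Z_2$.

A most robust estimator need not exist. For example, consider

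$$
X\to Z_1\to\dots\to Z_r\to Y,
$$

where only the first arrow is set. The family generated by the $r+1$ sets

$$
\{X,Y\},\ \{Z_1,Y\},\ \dots,\ \{Z_r,Y\}
$$

fails at $H=\{Y\}$. Any $r$ of these sets generate a tolerable family, because a failure requires both $X\in C(\{Y\})$ and $Z_1\in A(\{Y\})$. When $r=1$, back door weighting tolerates $\{Z_1,Y\}$ and front door weighting tolerates $\{X,Y\}$. Both doors are valid, but their protections cannot be combined.

### 3.2. Limits of the extended front door and mixed door formulas

In this section two values per variable suffice.

DEFINITION 4. (*Clash*)

Two vertices clash if one of the following holds.

1. There is a set arrow from one to the other, and the latter is relevant.
2. Both are relevant, and they receive differently labelled arrows from a common parent.

A set containing no clashing pair is *clash-free*. □

THEOREM 3.

1. Every member of a tolerable family is clash-free.
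2. Pairwise disjoint clash-free sets generate a tolerable family.
3. If $\Gamma$ is complete, the family of all clash-free sets is tolerable. □

PROOF. For 1, suppose that a clashing pair belongs to $\mathcal K$. The two kinds of clash give Cases 1 and 2 in the proof of Theorem 2, with paths of length one. Then $T=\{w\}$, so the construction needs only two values.

For 2, let $H$ be a nonempty set of relevant vertices in one of the given sets $J$. Then $C(H)=J$. An arrow from $J$ into a relevant vertex of $J$ is natural, so its initial vertex is relevant too. Working backwards from $H$, all of $A(H)$ is relevant. Both conditions of Definition 3 now follow from the absence of clashes.

For 3, let $b$ be the last vertex of a nonempty clash-free set $H$ of relevant vertices. If $u\in C(H)$ precedes $b$, then $u$ and $b$ do not clash. Hence $u\to b$ is natural and $u$ is relevant. It follows that $w\to u$ and $w\to b$ have the same label for every $w<u$. Thus every arrow from $w$ into $A(H)$ has the label of $w\to b$, which is natural if $w\in C(H)$. Q.E.D.

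Suppose that we wish to divide the factors into groups, any one of which may be entirely wrong. By parts 1 and 2, the least possible number of groups is the chromatic number of the graph of clashes. Double robustness is the case of two groups.

THEOREM 4.

For the formulas of section 2.2, which assume no conditional independence, the largest tolerable families are as follows.

1. For the extended front door formula, the maximal sets are $\{Z_1,\dots,Z_n\}$ and $\{X_1,\dots,X_n,Y\}$.
2. For a mixed door formula, let $\mathcal B$ and $\mathcal F$ be the sets of back and front door stages, and put $Z_{n+1}=Y$. There are exactly $n+1$ maximal sets, namely

$$
(3.8)\qquad J_i=\{Z_j:j<i,\ j\in\mathcal B\}\cup\{X_j:j<i,\ j\in\mathcal F\}\cup\{Z_i\}\cup\{X_j:j\ge i,\ j\in\mathcal B\}
$$

for $i=1,\dots,n+1$. The least number of groups is $2+|\mathcal F\setminus\{1\}|$. □

PROOF. By Theorem 3, we need only find the maximal clash-free sets.

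In the extended front door formula all vertices are relevant. The vertex $X_1$ clashes with every $Z_i$. Every other $X_j$, and $Y$, clashes with every $Z_i$ through the common parent $X_1$. There are no other clashes, which proves 1.

In a mixed door formula, the irrelevant vertices are the $X_j$ with $j\in\mathcal B$. Let $K_i$ be the second vertex of stage $i$. The clashes are those of $K_i$ with each later relevant vertex, and those of $X_i$ with $Z_i$ for $i\in\mathcal F$. Thus every $J_i$ is clash-free.

Given a clash-free set, let $i$ be the first stage whose $K_i$ it contains, with $i=n+1$ if there is none. The set is then contained in $J_i$. For $i<l$ we have $K_i\in J_i\setminus J_l$ and $Z_l\in J_l\setminus J_i$, so all the $J_i$ are maximal.

Finally, $Y$ lies only in $J_{n+1}$, the vertex $K_1$ lies only in $J_1$, and $Z_i$ with $i\in\mathcal F$ lies only in $J_i$. These $2+|\mathcal F\setminus\{1\}|$ sets are therefore needed in any cover, and they cover all vertices. Q.E.D.

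For back doors only, and for a single front door, the attainability in Theorem 4 is the known robustness of [8] and [4]. Robust estimators for longitudinal front door formulas appear in [3]. The theorem shows that no further set of wrong factors can be added.

It also separates the two criteria of [6]. The extended front door formula is doubly robust for every $n$, whereas the mixed door formula with $n$ front doors needs $n+1$ groups. In the example (3.21) of [6], the vertices $X_1,X_2,Z_2$ clash pairwise, so two groups are already too few.

Conditional independencies change the answer considerably. For the production line (1.1), the graph $\Gamma$ has set arrows $X_i\to Z_i$ and natural arrows $X_i\to X_{i+1}$, $X_i\to Y$ and $Z_i\to Y$. The only clashes are those of $Z_i$ with $X_i$, $X_{i+1}$ and $Y$.

Let $\mathcal K$ consist of all clash-free sets. A failure of the criterion would require $w=X_i$ and $Z_i\in A(H)$ for some $i$. If $Z_i\notin H$, then $Y\in H$, which contradicts $Z_i\in C(H)$. Hence $Z_i\in H$. But then $X_i,X_{i+1},Y\notin C(H)$, and neither condition fails.

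So one function is robust for all clash-free sets, which is optimal by Theorem 3. Choosing either $X_i$ or $Z_i$ for each odd $i$ gives a clash-free set, and different choices lie in different maximal sets. The estimator therefore tolerates at least $2^{\lceil n/2\rceil}$ maximal sets of wrong factors.

### 3.3. General estimators

On a fixed finite space, one could ignore the working models and use sample frequencies. Working models become necessary when the factors also depend on a continuous baseline covariate.

Let $W$ be uniform on $[0,1]$. Given $W=\omega$, let $V$ have a distribution $f^\omega$ of the form (2.1), measurable in $\omega$. The target is

$$
\Psi=\int_0^1\psi(f^\omega)\,d\omega .
$$

If the criterion holds, Theorem 1 applied at each $\omega$ gives an unbiased estimator. Its variance from $m$ observations is $O(1/m)$ when the working probabilities are bounded away from zero.

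For the converse, fix $\hat f$ not depending on $\omega$. Let $\mathcal M$ consist of the models for which $f_j^\omega\ge\hat f_j/2$ for all $j$ and $\omega$, and

$$
\{j:f_j^\omega\ne\hat f_j\text{ for some }\omega\}\in\mathcal K .
$$

The proof below uses the random partition argument of Robins and Ritov [12]. Its first part is in the spirit of Hirano and Porter [5].

THEOREM 5.

Suppose that no function is robust for $\mathcal K$ at $\hat f$, as holds for the working models constructed in Theorem 2. There is $\Delta>0$ such that the following hold for every $m$ and every estimator $\hat\Psi$ based on $m$ independent observations.

1. Suppose that $\hat\Psi$ is bounded, and has standard deviation at most $K/\sqrt m$ when all working models are correct, where $K\ge\Delta$. Then
$$
\sup_{\mathcal M}|E\hat\Psi-\Psi|\ge\frac{\Delta^2}{8K\sqrt m}.
$$
2. Suppose that $\mathcal K$ consists of the subsets of one set. Then
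$$
\sup_{\mathcal M}P(|\hat\Psi-\Psi|\ge\Delta/3)\ge1/2 .\qquad\square
$$

PROOF. By Lemma 1 and linear algebra, there are finitely many products of scores $G_i$, on sets in $\mathcal K$, such that

$$
(3.9)\qquad \sum_i a_iG_i=0,\qquad \Delta=\Big|\sum_i a_i\ell_i\Big|>0,
$$

where $\ell_i$ is the corresponding right side of (2.3). Nonempty products have mean zero under $\hat f$, so the empty product may be omitted. By rescaling, and changing the sign of one score in a product if necessary, we may assume that all scores are bounded by $1/2$, that $a_i>0$, and that $\sum_ia_i=1$.

Take one such product $G=\prod_{j\in I}g_j$, with value $\ell$, and take $0\le t\le1$. Draw $\zeta\in\{-1,1\}^I$ with probability $2^{-|I|}(1+t\prod_j\zeta_j)$. Use $f_j=\hat f_j(1+\zeta_jg_j)$ for $j\in I$, and $f_j=\hat f_j$ otherwise. The average of $f$ is $\hat f(1+tG)$, and the average of $\psi(f)$ is $\psi(\hat f)+t\ell$.

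Divide $[0,1]$ into $Q$ equal intervals, and make this draw independently in each. Every resulting model belongs to $\mathcal M$. Two observations fall in the same interval with probability at most $m^2/Q$. As $Q\to\infty$, the averaged law of the sample therefore tends in total variation to the law in which $V\sim\hat f(1+tG)$ independently of $W$. Denote expectation under this law by $E_t$.

For 1, let $b$ be the supremum of the absolute bias. Since $\hat\Psi$ is bounded, the preceding limit gives

$$
(3.10)\qquad |E_t\hat\Psi-\psi(\hat f)-t\ell|\le b .
$$

Define the linear functional $\Phi_m(G)=\sum_{k=1}^mE_0[\hat\Psi\,G(V^{(k)})]$, where $V^{(k)}$ is the $k$th observation. Expand the likelihood ratio $\prod_k(1+tG(V^{(k)}))$. Its terms of degree at least two are orthogonal and have mean zero. For $mt^2\le1$, their sum has second moment at most

$$
e^{mt^2}-1-mt^2\le m^2t^4 .
$$

The Cauchy–Schwarz inequality yields

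$$
|E_t\hat\Psi-E_0\hat\Psi-t\Phi_m(G)|\le K\sqrt m\,t^2 .
$$

Using (3.10) at $t$ and at $0$, we obtain

$$
|\Phi_m(G)-\ell|\le 2b/t+K\sqrt m\,t .
$$

By (3.9), $\Delta$ is at most the right side. Taking $t=\Delta/(2K\sqrt m)$ proves 1.

For 2, in each interval first draw $i$ with probability $a_i$, and then make the draw above for $G_i$ with $t=1$. All wrong factors lie in one member of $\mathcal K$, so the resulting models belong to $\mathcal M$. By (3.9), the averaged law of the sample tends to its law under $\hat f$. Meanwhile $\Psi$ tends in probability to a number at distance $\Delta$ from $\psi(\hat f)$.

If $|\hat\Psi-\psi(\hat f)|\ge\Delta/3$ has probability at least $1/2$ under $\hat f$, the assertion holds. Otherwise, for large $Q$, the event $|\hat\Psi-\Psi|\ge\Delta/3$ has probability at least $1/2$ under the mixture, and hence under one of its models. Q.E.D.

For example, allow any set of factors in a mixed door formula to be wrong which is not contained in one of the sets (3.8). By Theorems 4 and 5, there are working models for which no estimator of $\Psi$ is uniformly consistent.

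## Appendix

[Directed graph]

For a vertex set $B$, the set $pa(B)$ consists of all vertices with an arrow into a member of $B$. It may intersect $B$. For vertex sets $D$ and $B$, the set $an_D(B)$ consists of the initial vertices of directed paths which lie entirely in $D$ and end in $B$. Paths of length zero are allowed, so $B\cap D\subset an_D(B)\subset D$. A directed acyclic graph is complete if every two vertices are joined by an arrow. The family generated by some sets consists of all their subsets. The symbol $\subset$ permits equality.
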